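# Ten-State ReLU Controllers with Contraction Guarantees for All Minimal Discrete-Time Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction metrics certify that the trajectories of a closed loop approach one another. A recent Jacobian-free condition of Li, Zhong, Hu and Zhang extends Riemannian certificates to non-smooth neural controllers. We show that this condition can miss an unbounded advantage of non-smoothness. For every controllable and observable discrete-time linear plant, of any order $n$, we construct a time-invariant ReLU output feedback controller with at most ten states. It brings every initial state of the plant and the controller to zero within a fixed number of steps. The closed loop is therefore globally contracting, at any prescribed rate, in a metric equivalent to the Euclidean one. In contrast, a continuous controller for a linear plant can satisfy the Jacobian-free condition only if a linear controller of the same order is stabilizing. For a plant with one pole at 12 and an input delay, this takes exactly $n-1$ states. We also show that ten cannot be replaced by one. Our network depends on the plant, and we give no bound on its size or on the settling time.

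## 1. Introduction

Contraction theory establishes stability by finding a metric in which the dynamics shrink all distances (Lohmiller and Slotine, 1998). Such metrics can now be learned and formally verified (Fitzsimmons and Liu, 2024; Harapanahalli et al., 2026). Closed loops containing ReLU networks are not differentiable, so Li et al. (2025) replaced the usual Jacobian inequality by an inequality between pairs of nearby points. Their condition assumes only continuous dynamics, and it certifies between 88% and 100% of the verified region of attraction in their examples.

In this paper, we ask how much a non-smooth controller can gain, and how much of that gain this condition can certify. We measure the gain by the number of states of an output feedback controller for a linear plant.

For linear controllers and a minimal plant of order $n$, it is classical that $n-1$ states suffice (Brasch and Pearson, 1970) and can be necessary (Smith, 1986; Wang et al., 1997). Smooth nonlinear controllers do no better for exponential stability, since they can be linearized. Known ways to save memory use an external clock (Aeyels and Willems, 1992; Artstein and Weiss, 2005) or switching logic (Artstein, 1996). Natarajan and Weiss (2019) note that a discontinuous regulator can have lower order than any smooth one. More recently, Shakouri et al. (2026) obtained robust stabilization by a discontinuous two-state controller that measures the full plant state. Calafiore and El Ghaoui (2026) separated static ReLU feedback from static linear feedback in terms of cost.

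Clocks and switches are both obstacles to contraction. A clock that is part of the closed-loop state never forgets its phase, and a discontinuous map is not a contraction in any metric equivalent to the Euclidean one. We show that neither is needed. To our knowledge, no plant-independent bound on the order of a Lipschitz time-invariant output feedback controller was known, even for exponential stabilization. Our contributions are as follows.

- Every minimal discrete-time linear plant has a **ReLU controller with at most ten states** whose closed loop is nilpotent, and hence globally contracting (Theorem 1).
- For linear plants, the condition of Li et al. (2025) **certifies no saving in order over linear control**, whichever continuous controller, region and metric are tried (Theorem 2). On an explicit delay plant it requires $n-1$ states (Theorem 7).
- Some third-order plant **cannot be stabilized by a bias-free ReLU controller with one state** (Theorem 8). The best constant in Theorem 1 is thus between 2 and 10.

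## 2. Preliminaries

**Notations.** We consider a plant and a time-invariant controller of *order* $q$,

$$x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t,\qquad u_t=h(y_t,s_t),\quad s_{t+1}=g(y_t,s_t),\tag{1}$$

where $x_t\in\mathbb R^n$ and $s_t\in\mathbb R^q$. The plant is *minimal* if it is controllable and observable. It may have any number of inputs and outputs. The closed loop is $\mathbf x_{t+1}=f(\mathbf x_t)$, with $\mathbf x=(x,s)$.

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\|v\|_M=\sqrt{v^\top Mv}$, and $v_+=\max(v,0)$. For $w\ge0$, $\operatorname{sat}(v,w)$ clips each coordinate of $v$ to $[-w,w]$.

**ReLU Controllers.** A *ReLU controller* is one for which $g$ and $h$ are finite ReLU networks without biases. Such maps are globally Lipschitz and positively homogeneous. Every expression built from linear maps, $\max$ and $\min$ is of this kind.

**Contraction Metrics.** The closed loop is *contracting* with rate $\rho\in(0,1)$ in a metric $d$ if $d(f(\mathbf x),f(\mathbf x'))\le\rho\, d(\mathbf x,\mathbf x')$ for all $\mathbf x,\mathbf x'$. The following definition collects the hypotheses of the main theorem of Li et al. (2025).

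**Definition (Certifiable).** A continuous controller is *certifiable* if there are a nonempty, open, connected, forward invariant set $\mathcal X\subset\mathbb R^{n+q}$, numbers $\epsilon,\mu>0$ and $\rho\in(0,1)$, and a uniformly continuous symmetric matrix function $M\succeq\mu I$ on $\mathcal X$, such that

$$\|f(\mathbf x)-f(\mathbf x')\|_{M(f(\mathbf x))}\le\rho\,\|\mathbf x-\mathbf x'\|_{M(\mathbf x)}\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal X\text{ with }|\mathbf x-\mathbf x'|\le\epsilon.\tag{2}$$

## 3. Contraction with Non-Smooth Controllers

We first state the main result. Its controller is constructed in Section 4.

**Theorem 1.** *For every minimal plant there are a ReLU controller of order $q\le10$ and an integer $N_*$ such that $f^{N_*}=0$ on $\mathbb R^{n+q}$. For every $\rho\in(0,1)$, the closed loop is contracting on $\mathbb R^{n+q}$ with rate $\rho$ in the metric*

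$$d_\rho(\mathbf x,\mathbf x')=\sum_{t=0}^{N_*-1}\rho^{-t}\,\|f^t(\mathbf x)-f^t(\mathbf x')\|,$$

*which lies between two positive multiples of $\|\mathbf x-\mathbf x'\|$.*

The next theorem determines exactly which orders condition (2) can certify.

**Theorem 2.** *A linear plant has a certifiable controller of order $q$ if and only if it has a stabilizing linear controller of order $q$.*

The set $\mathcal X$ need not contain an equilibrium, so we use the following lemma.

**Lemma 3.** *For a certifiable controller, $f$ is locally Lipschitz on $\mathcal X$, and $\inf_{\mathbf x\in\mathcal X}\|f(\mathbf x)-\mathbf x\|=0$.*

**Proof:** The first claim follows from (2), because $M$ is locally bounded and $M\succeq\mu I$. Let $\mathbf c$ be a Lipschitz curve in $\mathcal X$. Then $f\circ\mathbf c$ is Lipschitz, and difference quotients in (2) give $\|(f\circ\mathbf c)'\|_{M(f\circ\mathbf c)}\le\rho\|\mathbf c'\|_{M(\mathbf c)}$ almost everywhere. Join a point $\mathbf x$ to $f(\mathbf x)$ by a polygon in $\mathcal X$ of $M$-length $\ell$. Iterating gives $\|f^{t+1}(\mathbf x)-f^t(\mathbf x)\|\le\rho^t\ell/\sqrt\mu$. ∎

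**Proof of Theorem 2:** A stable linear closed loop satisfies (2) with a constant $M$.

Conversely, take a certifiable controller and fix $\rho'\in(\rho^2,1)$. By Lemma 3 and Rademacher's theorem, $f$ has points of differentiability $\mathbf x\in\mathcal X$ with $\|f(\mathbf x)-\mathbf x\|$ arbitrarily small. By uniform continuity and $M\succeq\mu I$, one of them satisfies $M(f(\mathbf x))\succeq\rho'M(\mathbf x)$. Differentiating (2) there gives

$$Df(\mathbf x)^\top M(\mathbf x)\,Df(\mathbf x)\preceq(\rho^2/\rho')\,M(\mathbf x).$$

Hence $Df(\mathbf x)$ has spectral radius less than one.

The map $f-\operatorname{diag}(A,0)$ takes values in the range of $\operatorname{diag}(B,I)$ and is constant along the kernel of $\operatorname{diag}(C,I)$. Therefore

$$Df(\mathbf x)=\operatorname{diag}(A,0)+\operatorname{diag}(B,I)\,K\operatorname{diag}(C,I)$$

for some matrix $K$. This is the closed-loop matrix of a linear controller of order $q$. ∎

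## 4. Methodology

In this section we prove Theorem 1. The controller has four parts:

- a linear *compensator* with at most five states;
- a two-state *meter*, which tracks the size of the plant and compensator state;
- a one-state *scheduler*, which adapts the compensator to the observed growth rate;
- a two-state register that holds at most one *job*.

A job is a finite program that measures and cancels the state one coordinate at a time. The difficulty is to start one, since continuity forces the existence of partially started jobs. We arrange that a partial job only rescales the state, up to a small error. Meanwhile, the scheduler forces the direction of the state to spend a long time near a plane in which it rotates by an irrational angle. This rotation supplies an isolated instant at which a complete job starts.

Several ingredients have precedents. Isolated start times play the role of markers in topological dynamics (Lindenstrauss, 1999). The meter is a finite-time variant of a norm estimator (Sontag and Wang, 1997). We express hyperbolicity through quadratic forms, as in Lewowicz (1980).

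### 4.1 Finding a Ladder of Linear Compensators

For a minimal plant there are a matrix $K$ and vectors $b_0,c_0$ such that $(A+BKC,Bb_0,c_0^\top C)$ is minimal (Brasch and Pearson, 1970; Wonham, 1967). This reduction uses no controller states. We therefore assume that $u$ and $y$ are scalar, and rescale $y$ so that $\|C\|\le1$.

Choose $k\in\{4,5\}$ so that $N=n+k$ is even. Append a compensator state $z\in\mathbb R^k$, and put

$$\xi=(x,z),\qquad \bar A=\operatorname{diag}(A,0),\qquad G=\operatorname{diag}(B,I_k),\qquad E=\operatorname{diag}(C,I_k).$$

The controller observes $o=E\xi=(y,z)$ and chooses the input $(u,z^+)$ of the minimal system $(\bar A,G,E)$. A gain $K$ produces the matrix $A_K=\bar A+GKE$.

A *companion gain* has a parameter $\kappa=(\kappa',\kappa'')\in\mathbb R^{2k}$ and is given by

$$z_i^+=z_{i+1}\ \ (i<k),\qquad z_k^+=y-\sum_i\kappa_i'z_i,\qquad u=-\sum_i\kappa_i''z_i .$$

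Write the plant transfer function as $\nu/\chi$, where $\chi(\lambda)=\det(\lambda I-A)$. The characteristic polynomial of $A_K$ is then

$$\chi_\kappa=\Big(\lambda^k+\sum_i\kappa_i'\lambda^{i-1}\Big)\chi+\Big(\sum_i\kappa_i''\lambda^{i-1}\Big)\nu .$$

Since $\chi$ and $\nu$ are coprime and $k\ge4$,

$$\text{the affine map }\kappa\mapsto\chi_\kappa\bmod\varpi\text{ is onto, for every real monic }\varpi\text{ of degree at most }4.\tag{3}$$

Call a set of matrices *hyperbolic* if there is a quadratic form $Q$, possibly indefinite, such that every member $F$ satisfies

$$Q(FX)-Q(X)\ge\|X\|^2\qquad\text{for all }X.\tag{4}$$

A matrix with no eigenvalue on the unit circle has a hyperbolic neighborhood. Indeed, take a large multiple of the difference of adapted squared norms on its unstable and stable subspaces.

A *rung* is a pair $(K,\theta)$ in which $K$ is a companion gain, $\theta>0$, and $A_K$ is invertible with no eigenvalue of modulus $\theta$. A *mixture* of two rungs $(K,\theta)$ and $(K',\theta')$ is a pair

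$$(\tilde K,\vartheta)=(K+D(K'-K),\ \vartheta),$$

where $D$ is diagonal with entries in $[0,1]$ and $\vartheta$ lies between $\theta$ and $\theta'$. We use two kinds of link between rungs.

- The link is *regular* if the matrices $A_{\tilde K}/\vartheta$ of all its mixtures are invertible and form a hyperbolic set.
- The link is *critical* if $K=K'$, exactly two eigenvalues of $A_K$ (with multiplicity) have modulus between $\theta$ and $\theta'$, and these form a conjugate pair with argument outside $\pi\mathbb Q$.

**Lemma 4.** *There are rungs $(K_l,\theta_l)$, $0\le l\le L$, with the following properties. For $1\le l\le L$, link $l$, which joins rungs $l-1$ and $l$, is regular or critical. No two critical links are consecutive. With $A_l=A_{K_l}$ and $F_l=A_l/\theta_l$, all eigenvalues of $F_0$ lie outside the unit circle, and all eigenvalues of $F_L$ lie inside it.*

**Proof:** For $\theta>0$, let $\mathcal K_\theta$ be the set of $\kappa$ for which $\chi_\kappa$ is positive at $0$, $\theta$ and $-\theta$. This set is convex, and it is nonempty by (3).

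Choose $\kappa_0$ with $\chi_{\kappa_0}(0)>0$. Choose $0<\theta_-<\theta_+$ so that all roots of $\chi_{\kappa_0}$ have modulus in $(\theta_-,\theta_+)$. Since $N$ is even, $\kappa_0\in\mathcal K_{\theta_-}\cap\mathcal K_{\theta_+}$. Membership in $\mathcal K_\theta$ is an open condition on $(\kappa,\theta)$. A partition of unity therefore gives a smooth path $\kappa(\theta)\in\mathcal K_\theta$ on $[\theta_-,\theta_+]$ that equals $\kappa_0$ at both ends.

We perturb this path by a constant vector $\hat\kappa$. Let $\varpi_{\theta,\omega}=\lambda^2-2\theta\lambda\cos\omega+\theta^2$. By (3), the tuples $(\hat\kappa,\theta,\omega,\omega')$ for which $\varpi_{\theta,\omega}\varpi_{\theta,\omega'}$ divides $\chi_{\kappa(\theta)+\hat\kappa}$ form a manifold of dimension $2k-1$. For each fixed $\omega\in\pi\mathbb Q$, so do the pairs $(\hat\kappa,\theta)$ for which $\varpi_{\theta,\omega}$ divides it. The projections of these countably many manifolds to $\hat\kappa\in\mathbb R^{2k}$ are null sets. Take a small $\hat\kappa$ outside them.

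Along the perturbed path, $A_K$ is invertible. Every point is either a rung, or has exactly one simple conjugate pair of eigenvalues of modulus $\theta$, with argument outside $\pi\mathbb Q$. The endpoints have the spectra required of rungs $0$ and $L$.

We claim that each point $(\kappa^*,\theta^*)$ of the path has a neighborhood in which any two rungs are joined by finitely many links. If the point is a rung, one regular link suffices. It follows that the ends of any continuous path of rungs are joined.

If the point is not a rung, choose a small $\delta'>0$ and a ball around $\kappa^*$ on which the annulus $\big||\lambda|-\theta^*\big|\le\delta'$ contains only the one conjugate pair, in its interior. From a nearby rung, move $\theta$ away from the modulus of this pair until it reaches $\theta^*\pm\delta'$. Then move $\kappa$ to $\kappa^*$. This is a path of rungs, and the two rungs $(\kappa^*,\theta^*\pm\delta')$ form a critical link. This proves the claim.

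Rungs are dense in these neighborhoods, so a finite cover of the path joins its endpoints. Finally, repeating a rung inserts a regular link between any two consecutive critical links. ∎

Let $J$ be the set of critical links. For $j\in J$, let $\lambda_j,\bar\lambda_j$ be the critical pair and let $\Pi_j$ be its real invariant plane. Define

$$\zeta_j(\xi)=z_2-\bar\lambda_jz_1 .$$

An eigenvector for $\lambda_j$ has $z_2=\lambda_jz_1$. It also has $z_1\ne0$, since otherwise $z=0$ and $y=0$, contrary to observability. Thus $\zeta_j:\Pi_j\to\mathbb C$ is a real-linear isomorphism that turns $A_j$ into multiplication by $\lambda_j$.

### 4.2 Construction of the Controller

A *constant* will mean a number that depends only on the plant and the ladder. There are two further parameters: a large $\Gamma$, chosen after all constants, and a small $\eta>0$, chosen last. Put

$$\sigma_l=\Gamma^{5l},\qquad S=2N^2,\qquad H=S+2N,\qquad W=H+N+2,\qquad T=W+S .$$

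Let $\mathcal A$ be the compact set of matrices $A_{\tilde K}$ arising from mixtures of the links. Let $\Lambda\ge1$ bound their norms, the norms of their inverses, and all $\theta_l^{\pm1}$. Choose $\beta\ge3\Lambda$ such that $2|(K_l-K_{l-1})o|\le\beta|o|$ for all $l$ and $o$.

There is a constant $c\in(0,1]$ such that

$$\text{among any }N\text{ consecutive states with }\xi_{t+1}\in\mathcal A\xi_t,\text{ one satisfies }|o_t|\ge c\|\xi_t\|.\tag{5}$$

Otherwise, compactness would give a nonzero sequence with $N$ consecutive zero observations. That sequence would evolve under $\bar A$, contrary to observability.

**The program of a job.** A job has a type $j\in J$, an age $\tau\in\{1,\dots,T\}$, a weight $w>0$, and an accumulator $p\in\mathbb R$. It waits for $W$ steps and then works for $S$ steps, indexed by $i=\tau-W-1\in\{0,\dots,S-1\}$.

The work consists of $N$ rounds. Each round has $N$ *reading* steps followed by $N$ *writing* steps. The system $(A_j,G,E)$ is minimal and $A_j$ is invertible. We can therefore choose rows $R_{j,i}$ and columns $V_{j,i}$ such that, in round $m$,

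$$\sum_{i\text{ reading}}R_{j,i}EA_j^{\,i}=\mathbf e_m^\top,\qquad\sum_{i\text{ writing}}A_j^{-i-1}GV_{j,i}=\mathbf e_m,\tag{6}$$

where $\mathbf e_m$ is the $m$th coordinate vector.

A round starts by discarding $p$. A reading step adds $R_{j,i}o$ to $p$. A writing step adds to the input a multiple of $V_{j,i}$ whose coefficient has size at most $|p|$. Hence there is a constant $C_1\ge\Lambda^S$ such that, during work that starts at time $t_1$,

$$\|\xi_t\|\le C_1\|\xi_{t_1}\|,\qquad\text{and every computed value of }p\text{ satisfies }|p|\le C_1\|\xi_{t_1}\|.\tag{7}$$

This holds whichever matrices in $\mathcal A$ are in use, and also if $p$ is clipped along the way. Set

$$\gamma=\frac{c}{4HC_1\Lambda^S},\qquad c_1=c\,(\gamma/\Lambda)^H,\qquad P=\sigma_{L+1}C_1/c_1 .$$

**Storing a job.** Number the pairs $(j,\tau)$ by $\iota=1,2,\dots$. A job with $|p|\le Pw$ is stored as $\psi=(w,\ 4\iota w+p/P)\in\mathbb R^2$. It is recovered by

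$$w_\iota=\min\{\psi_1,\ 2\psi_1-|\psi_2-4\iota\psi_1|\}_+,\qquad p_\iota=P\operatorname{sat}(\psi_2-4\iota\psi_1,\ w_\iota).$$

For every $\psi\in\mathbb R^2$, at most one $w_\iota$ is positive. So every register value describes one job or none.

**Approximate multiplication.** For $0\le e\le b$ and $v\ge0$, let

$$\phi(v,b,e)=\sum_{0\le i\le P/\eta}\min\{(v-i\eta b)_+,\ \eta e\}.$$

Extend $\phi$ to be odd in $v$, and put $\Delta(v,b,e)=\phi(v,b,e)-\phi(v,b,b)$. Both $\phi$ and $-\Delta$ lie between $0$ and $v$, and $\Delta(v,b,b)=0$. If $b>0$ and $|v|\le Pb$, then

$$v+\Delta(v,b,e)=\phi(v,b,e),\qquad|\phi(v,b,e)-ve/b|\le\eta e.\tag{8}$$

Indeed, $\phi(v,b,b)=v$ in this range. If $i\eta b\le v<(i+1)\eta b$, then both $\phi(v,b,e)$ and $ve/b$ lie in $[i\eta e,(i+1)\eta e]$.

**Starting a job.** Fix $\delta>0$ smaller than $|\sin(i\arg\lambda_j)|$ for all $j\in J$ and $1\le i\le T$. In terms of the variables $a,b$ computed below, define

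$$\operatorname{mark}_j(\xi)=\delta\operatorname{Re}\zeta_j(\xi)-|\operatorname{Im}\zeta_j(\xi)|,\qquad\operatorname{gate}_j=\min\{a-\Gamma^{-4}\sigma_jb,\ \Gamma^4\sigma_jb-a\}.$$

The mark depends only on $z$. At most one gate is positive, because critical links are not consecutive.

**Algorithm 1: One step of the controller.** The input is $y$, and the controller state is $(z,a^\circ,r^\circ,b^\circ,\psi)$.

1. *Meter.* Compute
$$a=\max\{|o|,\ \gamma\min(a^\circ,r^\circ)\},\qquad r=\max\{H|o|,\ \gamma(\min(r^\circ,Ha^\circ)-a^\circ)\}.$$

2. *Scheduler.* Let $b$ be $b^\circ$ clipped to $[a/\sigma_{L+1},\,a]$. Compute
$$(U,b')=(K_0o,\theta_0b)+\sum_{l=1}^L\operatorname{sat}\Big(\big((K_l-K_{l-1})o,\ (\theta_l-\theta_{l-1})b\big),\ \beta(a-\sigma_lb)_+\Big).$$

3. *Present job.* If a job $(j,\tau,w,p)$ is present, compute
$$e=\min\{b,\ (3b-w)_+\},\qquad w'=\min\{\beta(w-b)_+,\ 3b'-\phi(b',b,e)\}.$$
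   - If $\tau=W$, replace $w'$ by $\min\{w',\beta(\operatorname{gate}_j)_+\}$.
   - At a reading step, update $p$ as described above.
   - At a writing step, put $v=V_{j,i}\Delta(p,b,e)$. In all other cases, $v=0$.
   - If $\tau<T$ and $w'>0$, the job continues as $(j,\tau+1,w',\operatorname{sat}(p,Pw'))$. Otherwise it ends.

4. *New job.* Put $w=0$ if no job is present. For each $j\in J$, compute
$$\min\{3b',\ \beta\operatorname{gate}_j,\ \beta\operatorname{mark}_j(\xi),\ \beta(b-w)\}_+.$$
If this number is positive, a job of type $j$ is *born* with this weight and with $p=0$. It has age 1 at the next time.

5. *Output.* Apply $(u,z^+)=U+v$. Store $(a,r,b')$ as the next $(a^\circ,r^\circ,b^\circ)$. If the present job has age $T$, store instead
$$\big(a+\Delta(a,b,e),\ r,\ b'+\Delta(b',b,e)\big).$$

In step 2, term $l$ vanishes when $a\le\sigma_lb$. It is unsaturated when $a\ge2\sigma_lb$, because $|o|\le a$ and $b\le a$. Thus $(U,b')=(\tilde Ko,\vartheta b)$, where

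$$(\tilde K,\vartheta)=\begin{cases}\text{rung }0&\text{if }a/b\le\sigma_1,\\ \text{a mixture of link }l&\text{if }\sigma_l<a/b<2\sigma_l,\\ \text{rung }l&\text{if }2\sigma_l\le a/b\le\sigma_{l+1},\end{cases}\qquad 1\le l\le L.\tag{9}$$

If $b=0$, then $a$, $o$, $U$ and $b'$ all vanish. In every case, $\xi^+\in\mathcal A\xi+Gv$.

A birth requires $w<b$, and in that case $w'=0$. So at most one job has to be stored. Step 3 can be evaluated for all indices $\iota$ in parallel and the contributions summed, because an index with $w_\iota=0$ has $e=b$, $\Delta=0$ and $w'=0$. Algorithm 1 is therefore a ReLU controller of order $k+5\le10$.

### 4.3 Partial Jobs Only Rescale the State

Fix any initial state. Call a job *effective* if it is born at a time $t\ge0$ and has $w>2b$ at age $W+1$. For such a job, let $t_1$ be the time at which it has this age, let $t_2=t_1+S$, and let $\varepsilon=e_{t_1}/b_{t_1}$. (The proof below shows that $b_{t_1}>0$.) The job is *complete* if $\varepsilon=0$.

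During the interval $[t_1,t_2)$ of an effective job of type $j$, put $\hat\xi_t=A_j^{t-t_1}\xi_{t_1}$. At all other times, put $\hat\xi_t=\xi_t$. We study the normalized sequence

$$X_t=\hat\xi_t/b_t .$$

For $0\le l\le L+1$, define the zone

$$Z_l=\{X:\ \Gamma^{5l-3}<\|X\|<\Gamma^{5l+3}\}.$$

For $1\le l\le L$, let $\mathcal F_l$ consist of the matrices $A_{\tilde K}/\vartheta$ of the mixtures of link $l$. Given a constant $c_2\in(0,1]$, also set

$$\mathcal F_0=\{\alpha F_0:1\le\alpha\le\Lambda^2/c_2^2\},\qquad\mathcal F_{L+1}=\{\alpha F_L:0\le\alpha\le1\}.$$

These two sets are hyperbolic, with a positive definite and a negative definite form, respectively.

An *$\eta'$-chain* is a sequence in the annulus $c_2\le\|X\|\le\sigma_{L+1}/c_2$ such that, for every $l$,

$$X_t\in Z_l\quad\Longrightarrow\quad\operatorname{dist}(X_{t+1},\mathcal F_lX_t)\le\eta' .$$

For large $\Gamma$, the zones cover this annulus.

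**Lemma 5.** *There is a constant $c_2$ such that the following holds for large $\Gamma$ and then small $\eta$. Every trajectory has a time $t_0\le T+W$ for which either the closed-loop state is zero at time $t_0+1$, or both of the following hold.*

1. *If there is a complete job, then the first one leaves the closed-loop state at zero at time $t_2+1$.*
2. *From $t_0$ until that job starts to work (forever, if there is none), we have $b_t>0$, and $X_t$ is an $O(\eta)$-chain. Moreover, $c_2\|X_t\|\le a_t/b_t\le\|X_t\|/c_2$, and $b_{t+1}=b_t'$ whenever $X_t\in Z_l$ with $1\le l\le L$.*

*The bound $O(\eta)$ is uniform over trajectories.*

**Proof:** Call a step *passive* if $v=0$ and $(a,r,b')$ is stored unchanged. Every step without a job of age greater than $W$ is passive.

*The meter.* For $t\ge1$ we have $0\le a_t^\circ\le a_{t-1}$ and $r_t^\circ=r_{t-1}$. Step 1 then gives three facts.

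- (M1) $|o_t|\le a_t\le\max(|o_t|,\gamma a_t^\circ)$.
- (M2) If $|o_t|\ge\gamma a_t^\circ$, then $a_t=|o_t|$ and $r_t\ge Ha_t$.
- (M3) If $r_{t-1}\ge ia_{t-1}$ with $1\le i\le H$, then $a_t\ge\gamma a_t^\circ$ and $r_t\ge(i-1)a_t$.

Call a time $t$ *calibrated* if $\gamma a_t^\circ\le c\|\xi_t\|$. At such a time, $a_t\le\|\xi_t\|$. If $a_t\le\|\xi_t\|$ and step $t$ is passive, then $t+1$ is calibrated, since $\gamma\Lambda\le c$.

Call $t$ *settled* if the times $t-N,\dots,t$ are calibrated and the steps between them are passive. A passive step leads from a settled time to a settled time. If $t$ is settled, then (5) and (M2) give a time $t'\in[t-N,t-1]$ with $a_{t'}\ge c\|\xi_{t'}\|$ and $r_{t'}\ge Ha_{t'}$. By (M3),

$$a_{t''}\ge\gamma a_{t''}^\circ\qquad\text{for }t'<t''\le t'+H.\tag{10}$$

In particular, $c_1\|\xi_t\|\le a_t\le\|\xi_t\|$ at settled times.

*The initial transient.* Let $t_*\le T$ be the first time at which the job present at time 0 is absent, with $t_*=0$ if there is no such job. Any job present at $t_*$ has age 1. So the $W$ steps starting at $t_*$ are passive.

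We claim that $r_t=H|o_t|$ for some $t\in[t_*+1,t_*+H]$. Suppose that $r_t>H|o_t|$ for a time $t$ in this range. Then $r_{t-1}>a_{t-1}>0$ and $a_t\ge\gamma a_{t-1}$. The ratio $\ell_t=\min(r_t/a_t,H)$ therefore satisfies $0<\ell_t\le\ell_{t-1}-1$. This cannot happen $H$ times in a row, which proves the claim.

At the time given by the claim,

$$a_{t+1}\le\max(|o_{t+1}|,\gamma H|o_t|)\le\|\xi_{t+1}\|.$$

Hence $t_0=t_*+W$ is settled.

If $\xi_{t_0}=0$, then $\xi$, $a$, $b$ and $b'$ vanish at time $t_0-1$. No job survives that step or is born in it, and the whole state is zero at time $t_0+1$. Assume from now on that $\xi_{t_0}\ne0$.

*One job.* Suppose that a job of type $j$ has age $W+1$ at a settled time $t_1$, with $\xi_{t_1}\ne0$. Put $t_2=t_1+S$. No other job can start to work before $t_2$, since $W>S$. The range in (10) extends at least to $t_2+N$. By (7), (M1) and (10),

$$c_1\|\xi_{t_1}\|\le a_t\le C_1\|\xi_{t_1}\|\qquad(t_1-1\le t<t_2).\tag{11}$$

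The job passed its gate at time $t_1-1$, so $a/b$ was then in $(\Gamma^{-4}\sigma_j,\Gamma^4\sigma_j)$. Unless it is clipped, $b$ changes by a factor in $[1/\Lambda,\Lambda]$ per step. For large $\Gamma$, induction and (11) show that $a_t/b_t^\circ$ stays within a constant factor of this range for $t_1\le t<t_2$, and hence inside $[2\sigma_{j-1},\sigma_{j+1}]$.

Thus $b$ is not clipped, and by (9) the scheduler uses the gain $K_j$ throughout. By the choice of $P$, the numbers $a$, $b'$ and the computed values of $|p|$ are at most $Pb$. So (8) applies to them.

If $w\le2b$, then $e=b$, $\Delta=0$ and $w'\le2b'$. A job that is not effective therefore takes only passive steps.

If $w\ge2b$, then $\beta(w-b)\ge3b'$. Hence $w'=3b'-\phi(b',b,e)\ge2b'$, and the next value of $e$ is $\phi(b',b,e)$. An effective job therefore reaches age $T$, prevents all births while it works, and never has its accumulator clipped. By (8), $e_t/b_t=\varepsilon(1+O(\eta))$ during its work. At each writing step,

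$$\Delta(p,b,e)=-(1-\varepsilon)p+O(\eta)\,\varepsilon\|\xi_{t_1}\|.$$

Put $Y_i=A_j^{-i}\xi_{t_1+i}$, so that $Y_{i+1}=Y_i+A_j^{-i-1}Gv$. By (6), round $m$ reads the $m$th coordinate of $Y$ and multiplies that coordinate by $\varepsilon$. It does so up to a vector error of size $O(\eta)\varepsilon\|\xi_{t_1}\|$. After all rounds, and the rescaling in step 5, we obtain

$$\begin{aligned}\xi_{t_2}&=\varepsilon\big(A_j^S\xi_{t_1}+O(\eta)\|\xi_{t_1}\|\big),\\ a^\circ_{t_2}&=\varepsilon\, a_{t_2-1}(1+O(\eta)),\\ b^\circ_{t_2}&=\varepsilon\, b'_{t_2-1}(1+O(\eta)).\end{aligned}\tag{12}$$

No job is present at time $t_2$. If $\varepsilon=0$, then only $r^\circ$ can be nonzero at $t_2$, and it vanishes one step later.

Suppose that $\varepsilon>0$. For small $\eta$, (11) and (12) give $\xi_{t_2}\ne0$ and $a_{t_2}^\circ\le4C_1\Lambda^S\|\xi_{t_2}\|$. So $t_2$ is calibrated. The next $W$ steps are passive, and therefore $t_2+N$ is settled.

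By (10)–(12), $a_t$ is within a constant factor of $\|\xi_t\|$ for $t_2\le t\le t_2+N$. Also, $a_{t_2}/b_{t_2}^\circ$ is within a constant factor of the gate range, so $b$ is not clipped at $t_2$. The next job to reach age $W+1$ does so at a settled time, and the argument repeats.

This induction proves statement 1. It also gives a constant $c_2$ such that

$$c_2\|\hat\xi_t\|\le a_t\le\|\hat\xi_t\|/c_2$$

throughout the period in statement 2.

*The chain property.* Since $1\le a_t/b_t\le\sigma_{L+1}$, the sequence $X_t$ lies in the required annulus. Let $(\tilde K,\vartheta)$ be the pair in (9) at time $t$. Then

$$X_{t+1}=\frac{b_t'}{b_{t+1}}\cdot\frac{A_{\tilde K}}{\vartheta}X_t,$$

except at the last step of an effective job. At that step, (12) gives $X_{t+1}=(A_{\tilde K}/\vartheta)X_t+O(\eta)$. There we regard the rescaling by $\varepsilon$ as part of the step, so that in statement 2, $b_t'$ denotes the value stored.

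Let $X_t\in Z_l$. Both $a_t/b_t$ and $a_{t+1}/b^\circ_{t+1}$ are within a constant factor of $\|X_t\|$. For large $\Gamma$, this leaves three cases.

- If $1\le l\le L$, the pair is a mixture of link $l$, and $b$ is not clipped.
- If $l=0$, the pair is rung $0$, and $b$ can only be clipped down to $a_{t+1}$. The factor $b_t'/b_{t+1}$ lies in $[1,\Lambda^2/c_2^2]$.
- If $l=L+1$, the pair is rung $L$, and $b$ can only be clipped up. The factor lies in $(0,1]$.

This proves statement 2. ∎

### 4.4 A Complete Job Must Start

Call a time $t$ a *trigger* of a chain if, for some $j\in J$,

$$X_{t-T},\dots,X_{t+T}\in Z_j,\qquad\operatorname{mark}_j(X_t)>1,\qquad\operatorname{mark}_j(X_{t-i})<0\quad(1\le i\le T).$$

**Lemma 6.** *For every sufficiently large $\Gamma$, there are $\eta_0>0$ and $N_0$ such that every $\eta_0$-chain with $N_0$ steps has a trigger.*

**Proof:** The annulus and the sets $\mathcal F_l$ are compact. The zones are open, and being a trigger is an open condition on finitely many terms. By a diagonal argument, it suffices to find a trigger in every $0$-chain $(X_t)_{t\in\mathbb Z}$.

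For $l\notin J$, let $Q_l$ satisfy (4) on $\mathcal F_l$. Choose a constant $\Lambda_1\ge1$ with $|Q_l(X)|\le\Lambda_1\|X\|^2$. Require also that it bound the norms of all matrices in all $\mathcal F_l$, and the norms of their inverses when $1\le l\le L$. We take $\Gamma>2\Lambda_1^3/c_2$.

Let $l$ be the least index such that $\|X_t\|<\Gamma^{5l+3}$ for all $t$, and put $\varrho=\Gamma^{5l-3}$. Some term has norm at least $\Gamma\varrho$. Let $\mathcal I$ be the maximal interval of times, containing that term, on which $X_t\in Z_l$.

*The interval $\mathcal I$ is infinite.* Suppose that $\mathcal I=[t^-,t^+]$. The terms at times $t^--1$ and $t^++1$ have norm at most $\varrho$. Each of our forms therefore has absolute value at most $\Lambda_1^3\varrho^2$ at times $t^-$ and $t^++1$.

If $l\notin J$, summing (4) over $\mathcal I$ gives $\Gamma^2\varrho^2\le2\Lambda_1^3\varrho^2$, a contradiction.

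If $l\in J$, then $l-1\notin J$, and we use $Q=Q_{l-1}$. Let $t'$ and $t''$ be the first and last times in $\mathcal I$ at which the norm is at least $\Gamma\varrho$. The terms in $[t^-,t')$ and in $(t'',t^+]$ lie in $Z_{l-1}$. They include the terms at $t'-1$ and $t''+1$, both of which have norm at least $\Gamma\varrho/\Lambda_1$. Summing (4) over each of these two intervals gives

$$Q(X_{t'})\ge(\Gamma^2/\Lambda_1^2-\Lambda_1^3)\varrho^2>0,\qquad Q(X_{t''+1})\le-(\Gamma^2/\Lambda_1^2-\Lambda_1^3)\varrho^2<0 .$$

However, every matrix in $\mathcal F_l$ is a positive multiple of $F_{l-1}\in\mathcal F_{l-1}$. It therefore preserves the set $\{Q>0\}$, which is again a contradiction.

*Finding the trigger.* We now know that $\mathcal I$ contains a half-line. If $l\notin J$, then $Q_l(X_t)$ increases by at least $\varrho^2$ at each step of this half-line. This is impossible for a bounded sequence. So $l=j\in J$, and on the half-line

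$$X_{t+1}=A_jX_t/\vartheta_t,\qquad\vartheta_t\text{ between }\theta_{j-1}\text{ and }\theta_j .$$

Split $\mathbb R^N$ into $\Pi_j$ and the spectral subspaces of $A_j$ with larger and with smaller moduli. The components in the last two subspaces expand and contract, respectively, at uniform exponential rates. As the sequence is bounded, both tend to zero toward the infinite end of the half-line, whether that end is $+\infty$ or $-\infty$.

The component in $\Pi_j$ thus has norm at least $\varrho-o(1)$. Its image under $\zeta_j$ turns by the angle $\arg\lambda_j$ at each step. This angle is an irrational multiple of $\pi$, so there are times $t$ tending to the infinite end with $\arg\zeta_j(X_t)\to0$. Along these times,

$$\begin{aligned}\operatorname{mark}_j(X_t)&=(\delta+o(1))\,|\zeta_j(X_t)|,\\ \operatorname{mark}_j(X_{t-i})&\le\big(\delta-|\sin(i\arg\lambda_j)|+o(1)\big)\,|\zeta_j(X_{t-i})|\qquad(1\le i\le T).\end{aligned}$$

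Here $|\zeta_j|$ is eventually at least a positive constant times $\varrho$, and $\varrho\ge\Gamma^2$. For large $\Gamma$, the first mark eventually exceeds 1 and the others are eventually negative. This gives a trigger. ∎

**Proof of Theorem 1:** Fix $\Gamma$ large enough for Lemmas 5 and 6. Then fix $\eta$ so small that the chains of Lemma 5 are $\eta_0$-chains.

Consider a trajectory that is not zero at time $t_0+1$. Suppose that no complete job starts to work by time $t_0+N_0$. The chain $X_{t_0},\dots,X_{t_0+N_0}$ then has a trigger $t$, of some type $j$. At all times in $[t-T,t+T]$,

$$c_2\Gamma^{-3}\sigma_j<a/b<\Gamma^3\sigma_j/c_2 .$$

Hence $\operatorname{gate}_j\ge b$ at these times, and all other gates are negative.

No job is born at the times $t-T,\dots,t-1$. During the work of an effective job, this is because $w\ge b$. At the other times, $X=\xi/b$ and $\operatorname{mark}_j(\xi)<0$.

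It follows that no job is present at time $t$, and so $\operatorname{mark}_j(\xi_t)>b_t$. Since $\beta b\ge3b'$, a job of weight exactly $3b_t'$ is born. While it waits, $b$ is not clipped and $\operatorname{gate}_j\ge b$. Step 3 therefore preserves the relations $w=3b$ and $e=0$. This job is complete, and it starts to work at time $t+W+1\le t_0+N_0$. This is a contradiction.

By Lemma 5, every trajectory is therefore zero at time $N_*=T+W+N_0+S+1$.

Since $f^{N_*}=0$, shifting the sum that defines $d_\rho$ gives $d_\rho(f(\mathbf x),f(\mathbf x'))\le\rho\,d_\rho(\mathbf x,\mathbf x')$. The term $t=0$ gives the lower bound on $d_\rho$. The Lipschitz continuity of $f$ gives the upper bound. ∎

**Remark:** Nilpotency uses the exact plant, but exponential stability does not. If $(A,B,C)$ is perturbed slightly, Lipschitz continuity gives $\|\tilde f^{N_*}(\mathbf x)\|\le\|\mathbf x\|/2$ for the new closed loop $\tilde f$. Similarly, consider a $C^1$ nonlinear plant whose linearization at an equilibrium is minimal. The controller built for that linearization gives $\tilde f^{N_*}(\mathbf x)=o(\|\mathbf x\|)$, so ten states suffice for local exponential stabilization. We do not claim contraction for these perturbed loops.

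## 5. Examples

Two plants provide the lower bounds summarized in Table 1.

| Plants | Linear, stabilizing | Continuous, certifiable by (2) | ReLU, nilpotent closed loop |
|---|---|---|---|
| Delay plant (13) of order $n$ | $n-1$ | $n-1$ | at most 10 |
| Worst minimal plant of order at most $n$, for $n\ge3$ | $n-1$ | $n-1$ | between 2 and 10 |

*Table 1: The least number of controller states.*

### 5.1 An Unstable Plant with Input Delay

Consider a minimal realization, of order $n$, of

$$y_{t+1}=12\,y_t+u_{t-n+1}.\tag{13}$$

As noted in the introduction, plants that need linear order $n-1$ are classical. We include a short proof for this family.

**Theorem 7.** *The least order of a certifiable controller for (13) is $n-1$.*

**Proof:** By Theorem 2, it suffices to consider linear controllers. A reduced-order observer gives a stabilizing one of order $n-1$.

Suppose that one of order $q\le n-2$ is stabilizing. Its closed-loop characteristic polynomial is $\Phi-\nu_c$, where

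$$\Phi(\lambda)=\lambda^{n-1}(\lambda-12)\chi_c(\lambda),$$

the polynomial $\chi_c$ is monic of degree $q$, and $\deg\nu_c\le q$.

Differentiating $q+1$ times removes $\nu_c$. By the Gauss–Lucas theorem, all roots of $\Phi^{(q+1)}$ lie in the unit disc. Thus $\Phi^{(q+1)}$ is a positive multiple of $\lambda^{n-2-q}\varpi(\lambda)$, where $\varpi$ is real and monic of degree $q+1$, with all roots in the unit disc.

The polynomial $\Phi$ vanishes to order at least $q+1$ at $0$, and $\Phi(12)=0$. Taylor's formula therefore gives

$$\int_0^{12}(12-\lambda)^q\,\lambda^{n-2-q}\,\varpi(\lambda)\,d\lambda=0 .$$

On $[0,1]$, the integrand has absolute value at most $12^q2^{q+1}=2\cdot24^q$. On $[1,12]$ it is nonnegative, and on $[6,7]$ it is at least $5^q5^{q+1}=5\cdot25^q$. The integral is therefore positive, a contradiction. ∎

For $n\ge12$, Theorem 1 gives a globally contracting ReLU closed loop for (13), whose region of attraction is the whole space. Yet condition (2) certifies no nonempty region of it. The same failure occurs for every other continuous controller with fewer than $n-1$ states.

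### 5.2 A Plant with Interlacing Poles and Zeros

The next argument is a degree-theoretic version of the parity interlacing obstruction of Youla et al. (1974).

**Theorem 8.** *For a minimal realization of*

$$\frac{(\lambda-2)(\lambda-4)}{\lambda(\lambda-3)(\lambda-5)},$$

*no ReLU controller of order at most one makes the origin asymptotically stable.*

**Proof:** A static controller can be padded with the state equation $s^+=0$, so we take $q=1$. Suppose that the origin is asymptotically stable. By positive homogeneity, $f(\mathbf x)\ne\lambda\mathbf x$ for all $\mathbf x\ne0$ and $\lambda\ge1$. The homotopy $\lambda I-\alpha f$, $0\le\alpha\le1$, then shows that $\lambda I-f$ has Brouwer degree 1 at the origin.

Let $\lambda\in\{2,4\}$, so that $C(\lambda I-A)^{-1}B=0$. Consider the homotopy

$$(x,s)\mapsto\big((\lambda I-A)x-\alpha Bh(Cx,s),\ \ \lambda s-g(\alpha Cx,s)\big),\qquad0\le\alpha\le1 .$$

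Any zero of this map has $Cx=0$ and $\lambda s=g(0,s)$. If $s\ne0$, then $\big((\lambda I-A)^{-1}Bh(0,s),\,s\big)$ is a nonzero solution of $f(\mathbf x)=\lambda\mathbf x$, which is impossible. If $s=0$, then $x=0$. So the homotopy preserves the degree, and

$$1=\operatorname{sign}\det(\lambda I-A)\cdot\deg\big(s\mapsto\lambda s-g(0,s)\big).$$

The determinant equals $6$ at $\lambda=2$ and $-4$ at $\lambda=4$. A scalar map of degree $\pm1$ has that sign at $s=1$. Hence $2-g(0,1)>0$ and $4-g(0,1)<0$, a contradiction. ∎

## 6. Conclusion

Ten controller states suffice for a ReLU network to make any minimal discrete-time linear plant globally contracting. The Jacobian-free Riemannian condition certifies only the orders available to linear control, which can be as large as $n-1$. This gap comes from the certificate, so no improvement in training or verification can close it. The separation concerns dynamic output feedback and does not affect the state-feedback experiments of Li et al. (2025).

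Two questions remain open. The best constant in Theorem 1 is only known to lie between 2 and 10. Our compactness argument also gives no bound on the network size, the overshoot or the settling time.
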